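\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumitem,tikz}
\usepackage[most]{tcolorbox}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Pa}{\textnormal{Pa}}
\newcommand{\Pre}{\textnormal{Pre}}
\newcommand{\Nd}{\textnormal{Nd}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{repone}{Theorem 1}
\newtheorem*{reptwo}{Theorem 2}

\begin{document}
\title{Identifying the Graph of a Heteroscedastic\\Noise Model with One Extremal Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heteroscedastic noise model (HNM) lets a cause alter both the location and the scale of its effect. Strobl and Lasko showed that a restricted HNM determines its entire causal graph. We give a simpler, self-contained proof. The difficult step is to reduce two competing graphs to a single pair of variables. We number the vertices in a causal order of each graph and choose the disputed pair that is completed latest in the two orders combined. This choice supplies the required conditioning set without induction, vertex deletion or d-separation. We also reprove the underlying bivariate theorem. Subtracting two solutions of its differential equation shows that they differ by an affine function, so the equation never has to be solved.
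\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{causal} graph is \textit{identifiable} when no other graph in the model class can generate the same observational distribution. Strobl and Lasko \cite{Strobl23} established identifiability for the \textit{heteroscedastic noise model} (HNM) $Y=m(X)+\varepsilon\sigma(X)$. Their Theorem 1 says that a pair of variables obeying HNM in both directions must satisfy a differential equation with very few solutions. Their Theorem 3, the main result, says that excluding this equation on every edge identifies the whole graph.

To pass from pairs to graphs, one must find an edge that two competing graphs orient differently. One must also find a conditioning set that preserves the structural equations at both ends of that edge. Figure \ref{fig_graphs} shows why this takes care. The edge between $X_1$ and $X_2$ is reversed, but the equation for $X_1$ in $\HH$ becomes bivariate only after conditioning on $X_3$. Since $X_3$ is a child of $X_2$ in $\GG$, this conditioning can destroy the equation for $X_2$. The edge between $X_1$ and $X_3$ has no such problem.

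Earlier arguments reach a suitable edge by deleting vertices one at a time and then studying the neighborhood of a vertex that cannot be deleted \cite{Peters11,Peters14}. We show that the edge can be chosen at the outset, without reference to the distribution.

\begin{figure}
\centering
\begin{tikzpicture}[semithick,>=latex,inner sep=1.5pt]
\node (a1) at (0,0) {$X_1$};
\node (a2) at (0.9,1) {$X_2$};
\node (a3) at (1.8,0) {$X_3$};
\node (a4) at (3,0) {$X_4$};
\draw[->] (a1)--(a2); \draw[->] (a2)--(a3);
\draw[->,blue] (a1)--(a3); \draw[->] (a3)--(a4);
\node at (1.5,-0.6) {$\GG$};
\begin{scope}[xshift=4.4cm]
\node (b1) at (0,0) {$X_1$};
\node (b2) at (0.9,1) {$X_2$};
\node (b3) at (1.8,0) {$X_3$};
\node (b4) at (3,0) {$X_4$};
\draw[->] (b2)--(b1); \draw[->] (b3)--(b2);
\draw[->,blue] (b3)--(b1); \draw[->] (b3)--(b4);
\node at (1.5,-0.6) {$\HH$};
\end{scope}
\end{tikzpicture}
\caption{Three edges are reversed, but only the blue one is guaranteed to yield a bivariate model in both graphs.}
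\label{fig_graphs}
\end{figure}

\begin{tcolorbox}[breakable,enhanced,frame hidden]
This paper makes three contributions:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item We obtain the edge and its conditioning set from a single maximization (Lemma \ref{lem_pair}, Section \ref{sec_pair}).
\item We deduce identifiability of the full graph directly from the factorization of the density (Theorem \ref{thm_full}, Section \ref{sec_identify}).
\item We shorten the proof of the bivariate theorem and make its two dimensional affine space explicit (Theorem \ref{thm_DE}, Section \ref{sec_identify}).
\end{enumerate}
\end{tcolorbox}
\noindent The proofs use no result of \cite{Strobl23} and no other identifiability theorem.

\section{Background}
\subsection{Definitions}
Let $\bm{X}$ be a finite set of real random variables, and let $\GG$ be a directed acyclic graph (DAG) over $\bm{X}$. We write $\Pa(Z)$ for the \textit{parents} of $Z$ and $\Nd(Z)$ for its \textit{non-descendants}, excluding $Z$ itself. A subscript names the graph when necessary. A \textit{causal order} numbers the vertices $1,\dots,|\bm{X}|$ so that every edge points to the larger number. Every DAG has one. Given a causal order, $\Pre(Z)$ denotes the set of vertices numbered before $Z$, so $\Pa(Z)\subseteq\Pre(Z)\subseteq\Nd(Z)$.

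All joint, marginal and conditional densities are strictly positive and continuous. Positivity is assumed in \cite{Strobl23}. Continuity gives meaning to conditioning on a single value and is required by the conditioning lemma invoked there. Identities between densities therefore hold at every point.

A density \textit{factorizes} according to $\GG$ if $p(\bm{X})=\prod_{Z}p(Z|\Pa(Z))$. We call $p(Z|\Pa(Z))$ the \textit{factor} of $Z$. Factorization implies:
\begin{equation}\label{eq_local}
p(Z|\bm{W})=p(Z|\Pa(Z))\ \textnormal{ if }\ \Pa(Z)\subseteq\bm{W}\subseteq\Pre(Z).
\end{equation}
To see this, integrate out the variables after $Z$, last one first, to obtain $p(Z,\Pre(Z))=p(Z|\Pa(Z))\,p(\Pre(Z))$. Then integrate out $\Pre(Z)\setminus\bm{W}$, which does not occur in the factor of $Z$.

The graph is \textit{causally minimal} if $p$ factorizes according to it but according to no proper subgraph. This agrees with the definition in \cite{Strobl23}, because a density factorizes according to a DAG exactly when it has the global Markov property for that DAG \cite{Lauritzen90}. In a causally minimal graph, every factor depends on each of its parents, since otherwise the corresponding edge could be deleted.

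\subsection{Related Work}
Hoyer et al. \cite{Hoyer08} showed that reversibility of an additive noise model forces a differential equation with a finite dimensional solution space. Janzing and Steudel \cite{Janzing10} gave the version that \cite{Strobl23} extends to HNM. Immer et al. \cite{Immer23} found the HNM equation independently. Our derivation of the equation is not new: it uses the vanishing mixed derivative of the log density of the cause and the error, as in \cite{Zhang09,Immer23}. The resulting identity is also the $y$-derivative of the continuity equation of Xi et al. \cite{Xi25}.

We depart from \cite{Strobl23} when counting the solutions. That paper solves the equation by variation of constants, with integrands that have a singularity whenever $\sigma'\neq0$. We compare two solutions instead.

The reduction of graphs to pairs is due to Peters et al. \cite[Theorem 2]{Peters11}, and we keep their plan of conditioning until a bivariate contradiction appears. Their proof first removes the sinks on which the two graphs agree. It then sorts the neighbors of a remaining sink into five classes and treats four cases, one of which requires an auxiliary graph and an analysis of blocked paths. The journal version isolates the choice of edge as a separate result \cite[Proposition 29]{Peters14}. The shortest earlier route that we know is the correctness proof of the RESIT algorithm for additive noise \cite[Theorem 34]{Peters14}. It refutes a false sink by selecting its youngest child and discarding the descendants of that child, repeats this on successively smaller models, and finally prunes the parent sets.

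The proof printed in \cite{Strobl23} is brief because it leaves this step out. It asserts that a reversed edge exists and that the two parent sets form a valid conditioning set. By Figure \ref{fig_graphs}, the second assertion needs a particular edge, such as the one provided by \cite{Peters14}. Later multivariate theorems for heteroscedastic noise follow the pattern of Peters et al. \cite{Yin24,Chikahara26,Xia26}. The observation that the competing model need not be restricted appears in \cite{Peters14} for additive noise and in \cite{Kamkari23} for causal orders under HNM.

Choosing a youngest vertex in one graph is thus an established idea. To our knowledge, maximizing over pairs in both orders at once is new.

\begin{tcolorbox}[breakable,enhanced,frame hidden]
Compared with these arguments, our proof:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item has no induction, so no hypothesis has to be passed to a smaller model;
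\item examines no paths;
\item handles missing and reversed edges with the same pair and the same conditioning set;
\item needs no solution formula for the differential equation.
\end{enumerate}
\end{tcolorbox}

\section{The Heteroscedastic Noise Model}
\subsection{Definition}
\begin{definition}(Heteroscedastic noise model)
A density $p$ obeys HNM with DAG $\GG$ if it is generated by the equations
\begin{equation}\nonumber
X_i=m_i(\Pa(X_i))+E_i\,\sigma_i(\Pa(X_i)),\qquad X_i\in\bm{X},
\end{equation}
where $\sigma_i>0$ and the errors $E_i$ are mutually independent with densities $f_i$.
\end{definition}
\noindent Equivalently, $p$ factorizes according to $\GG$ with the factors
\begin{equation}\label{eq_factor}
p(X_i|\Pa(X_i))=\frac{1}{\sigma_i}\,f_i\Big(\frac{X_i-m_i}{\sigma_i}\Big),
\end{equation}
where $m_i$ and $\sigma_i$ are evaluated at the parents. A factor keeps this form when we fix the values of some parents. The moment normalization of the errors in \cite{Strobl23} plays no role in the proofs, so we omit it.

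\subsection{Identifiability}\label{sec_identify}
We begin with two variables. Subscripts $x$ and $y$ denote partial derivatives.

\begin{theorem}\label{thm_DE}
Suppose that a density on $\mathbb{R}^2$ obeys HNM in both directions:
\begin{equation}\label{eq_both}
p(x,y)=\frac{p(x)}{\sigma(x)}f\Big(\frac{y-m(x)}{\sigma(x)}\Big)
=\frac{p(y)}{t(y)}g\Big(\frac{x-n(y)}{t(y)}\Big).
\end{equation}
Let $m$ and $\sigma$ be once differentiable, and let $r(x,y)=\log p(x|y)$ and $q(y)=\log p(y)$ be twice differentiable. Put $Q(x,y)=\sigma(x)m'(x)+(y-m(x))\sigma'(x)$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Wherever $Q\neq0$, we have:
\begin{equation}\label{eq_DE}
-\frac{\sigma}{Q}r_{xy}-r_{yy}-\frac{\sigma'}{Q}r_y=q''+\frac{\sigma'}{Q}q'.
\end{equation}
\item Suppose $Q(x_0,y)\neq0$ for all but countably many $y$, and regard Equation \eqref{eq_DE} at $x=x_0$ as an equation for $q$. Its twice differentiable solutions lie in the two dimensional affine space
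\begin{equation}\nonumber
\mathcal{A}=\{q(y)+c_0+c_1y: c_0,c_1\in\mathbb{R}\}.
\end{equation}
Among densities whose logarithms are such solutions, $p_Y$ is determined by $(y_0,q'(y_0))$ for any $y_0$. If $\sigma'(x_0)\neq0$, then $p_Y$ is the only such density.
\end{enumerate}
\end{theorem}
\noindent The proofs of both theorems appear in the Supplementary Materials.

This is Theorem 1 of \cite{Strobl23}, with the explicit form of $\mathcal{A}$ and the final sentence added. We have spelled out three conventions, all shared with \cite{Immer23}. First, Equation \eqref{eq_both} displays the Jacobians $1/\sigma$ and $1/t$. Second, the original statement fixes a quadruple $(x_0,m(x_0),\sigma(x_0),p(x_0|y))$. As in its proof, this means fixing the coefficients of Equation \eqref{eq_DE} at $x_0$, including the derivatives that occur in them. Third, the affine space consists of log densities. This reading is necessary. If $Y\sim N(0,1)$ and $X|Y\sim N(Y,1)$, then Equation \eqref{eq_DE} becomes $q''=-1$, which admits all of the linearly independent densities $N(c,1)$.

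We now turn to graphs. A bivariate density with a forward HNM \textit{satisfies Equation \eqref{eq_DE}} if the equation holds for the functions $r$ and $q$ of some backward HNM of that density. As in \cite{Strobl23}, the bivariate models obtained by conditioning are understood to have the derivatives required by Theorem \ref{thm_DE}.

\begin{definition}(Restricted HNM \cite{Strobl23})\label{def_restricted}
An HNM with DAG $\GG$ is restricted if, for every edge $X\rightarrow Y$ and every set $\bm{S}$ with
\begin{equation}\nonumber
\Pa(Y)\setminus X\subseteq\bm{S}\subseteq\Nd(Y)\setminus X,
\end{equation}
the density $p(x,y|\bm{s})$ fails to satisfy Equation \eqref{eq_DE} for at least one value $\bm{s}$.
\end{definition}

\begin{theorem}\label{thm_full}
Suppose that $p$ obeys HNM with each of two causally minimal DAGs $\GG$ and $\HH$. If the model with $\GG$ is restricted, then $\GG=\HH$.
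\end{theorem}
\noindent In particular, $\GG$ is the only causally minimal DAG with which $p$ obeys a restricted HNM. This is Theorem 3 of \cite{Strobl23}.

Assuming minimality of $\GG$ costs nothing. If $p$ factorized according to a subgraph lacking $X\rightarrow Y$, then Equation \eqref{eq_local} would give $X\ci Y|\bm{S}$ for $\bm{S}=\Pa_\GG(Y)\setminus X$. Every $p(x,y|\bm{s})$ would then have a backward HNM with $n=0$ and $t=1$, so the model would not be restricted.

\section{Choosing the Edge}\label{sec_pair}
Let $\GG$ and $\HH$ be DAGs over $\bm{X}$ with causal orders $a$ and $b$, respectively. Call a pair of vertices \textit{disputed} if some directed edge between them belongs to exactly one of the graphs.

Place each vertex $V$ at the point $(a(V),b(V))$. Every pair then has a smallest enclosing rectangle $[0,\alpha]\times[0,\beta]$. We choose a disputed pair whose rectangle has the largest perimeter, and we condition on the other vertices inside it (Figure \ref{fig_rectangle}).

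\begin{lemma}\label{lem_pair}
If $\GG\neq\HH$, then there are a disputed pair $\{X,Y\}$ and a set $\bm{T}\supseteq\{X,Y\}$ with the following property. In each of the two graphs, the member $Z$ of the pair that comes later in the order of that graph satisfies:
\begin{equation}\nonumber
\Pa(Z)\subseteq\bm{T}\setminus Z\subseteq\Pre(Z).
\end{equation}
\end{lemma}
\begin{proof}
Choose a disputed pair that maximizes the score $\alpha+\beta$, where $\alpha=\max\{a(X),a(Y)\}$ and $\beta=\max\{b(X),b(Y)\}$. Set
\begin{equation}\nonumber
\bm{T}=\{V: a(V)\leq\alpha\textnormal{ and }b(V)\leq\beta\}.
\end{equation}
By symmetry it suffices to treat $\GG$, so $a(Z)=\alpha$. The second inclusion is immediate. Suppose that some $W\in\Pa_\GG(Z)$ lies outside $\bm{T}$. Since $a(W)<\alpha$, we must have $b(W)>\beta\geq b(Z)$, so the edge $W\rightarrow Z$ is absent from $\HH$. Then $\{W,Z\}$ is disputed and has the larger score $\alpha+b(W)$, a contradiction.
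\end{proof}

The two inclusions are exactly the hypothesis of Equation \eqref{eq_local}. We may therefore apply that equation in both graphs with the same set $\bm{T}$, and Theorem \ref{thm_full} follows by comparing the results.

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.75,semithick,>=latex]
\fill[blue!10] (0,0) rectangle (3,3);
\draw[blue,dashed] (0,3)--(3,3)--(3,0);
\draw[->] (0,0)--(4.9,0) node[right] {$a$};
\draw[->] (0,0)--(0,4.6) node[above] {$b$};
\node[below] at (3,0) {$\alpha$};
\node[left] at (0,3) {$\beta$};
\fill[blue] (1,3) circle (2.5pt) node[above] {$X_1$};
\fill (2,2) circle (2.5pt) node[below left] {$X_2$};
\fill[blue] (3,1) circle (2.5pt) node[right] {$X_3$};
\fill (4,4) circle (2.5pt) node[right] {$X_4$};
\node at (0.6,0.5) {$\bm{T}$};
\end{tikzpicture}
\caption{Lemma \ref{lem_pair} applied to Figure \ref{fig_graphs}. The pair $\{X_1,X_3\}$ scores six and the other disputed pairs score five, so we condition on $X_2$.}
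\label{fig_rectangle}
\end{figure}

\section{Conclusion}
We proved identifiability of the restricted HNM by selecting one extremal disputed pair. The passage from pairs to graphs uses the form of the factors only through its stability under fixing parents. It therefore applies equally to additive noise and post-nonlinear models, with their own bivariate conditions.

Our results concern identifiability alone. We have not revisited the algorithmic information bound or the root causal inference algorithm of \cite{Strobl23}, and we have not classified the densities that obey HNM in both directions. Such a classification would make Definition \ref{def_restricted} easier to check.

\section*{Supplementary Materials}
\subsection*{Proofs}

\begin{repone}
Assume Equation \eqref{eq_both}, with $m,\sigma$ once differentiable and $r,q$ twice differentiable. (a) Equation \eqref{eq_DE} holds wherever $Q\neq0$. (b) If $Q(x_0,y)\neq0$ for all but countably many $y$, then every twice differentiable solution at $x_0$ lies in $\mathcal{A}$. Among the corresponding densities, $p_Y$ is determined by $(y_0,q'(y_0))$, and it is the only one if $\sigma'(x_0)\neq0$.
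\end{repone}
\begin{proof}
(a) Let $\pi=r+q=\log p(x,y)$. The forward model says:
\begin{equation}\nonumber
\pi\big(x,m(x)+\sigma(x)e\big)=\log f(e)+\log\frac{p(x)}{\sigma(x)}.
\end{equation}
The $e$-derivative of the left side, $\sigma(x)\,\pi_y(x,m(x)+\sigma(x)e)$, therefore does not depend on $x$. Differentiate it in $x$ and note that $\sigma(m'+\sigma'e)=Q$ at $y=m+\sigma e$. At every $(x,y)$ we obtain:
\begin{equation}\nonumber
\sigma'\pi_y+\sigma\pi_{xy}+Q\pi_{yy}=0.
\end{equation}
Substituting $\pi=r+q$ and dividing by $Q$ gives Equation \eqref{eq_DE}.

(b) The function $Q_0(y)=Q(x_0,y)$ is affine with slope $\sigma'(x_0)$ and is not identically zero, so it has at most one root. Let $q+h$ be another solution. Subtracting the two equations and multiplying by $Q_0$ gives
\begin{equation}\nonumber
(Q_0h')'=Q_0h''+\sigma'(x_0)h'=0
\end{equation}
except possibly at the root. The continuous function $Q_0h'$ is thus constant.

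If $\sigma'(x_0)=0$, then $Q_0$ is a nonzero constant, so $h'$ is constant. If $\sigma'(x_0)\neq0$, then $Q_0$ has a root, so $Q_0h'\equiv0$, and $h'\equiv0$ by continuity. In both cases $h=c_0+c_1y$. We have $c_1=0$ if $h'(y_0)=0$ or if $\sigma'(x_0)\neq0$. If $\exp(q+h)$ is also a density, then normalization forces $c_0=0$.
\end{proof}

\begin{reptwo}
Suppose that $p$ obeys HNM with each of two causally minimal DAGs $\GG$ and $\HH$. If the model with $\GG$ is restricted, then $\GG=\HH$.
\end{reptwo}
\begin{proof}
Suppose $\GG\neq\HH$. Take $\{X,Y\}$ and $\bm{T}$ from Lemma \ref{lem_pair}, and put $\bm{S}=\bm{T}\setminus\{X,Y\}$. In each graph, Equation \eqref{eq_local} shows that the later member $Z$ of the pair satisfies:
\begin{equation}\label{eq_key}
p(Z|\bm{T}\setminus Z)=p(Z|\Pa(Z)).
\end{equation}

If $X$ and $Y$ were non-adjacent in one graph, then Equation \eqref{eq_key} for that graph would give $X\ci Y|\bm{S}$. The pair is disputed, so the other graph joins it by an edge. By Equation \eqref{eq_key} for the other graph, the factor of the head of this edge would not depend on its tail. This contradicts causal minimality.

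The pair is therefore adjacent in both graphs, and we may name it so that $X\rightarrow Y$ in $\GG$ and $Y\rightarrow X$ in $\HH$. Equation \eqref{eq_key} now reads:
\begin{equation}\nonumber
\begin{aligned}
p(Y|X,\bm{S})&=p(Y|\Pa_\GG(Y)),\\
p(X|Y,\bm{S})&=p(X|\Pa_\HH(X)).
\end{aligned}
\end{equation}
Both right sides have the form \eqref{eq_factor}. For every $\bm{s}$, the density $p(x,y|\bm{s})$ thus obeys HNM in both directions and satisfies Equation \eqref{eq_DE} by Theorem \ref{thm_DE}(a). Lemma \ref{lem_pair} also gives $\Pa_\GG(Y)\setminus X\subseteq\bm{S}\subseteq\Nd_\GG(Y)\setminus X$. This contradicts Definition \ref{def_restricted}.
\end{proof}

\end{document}
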